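# Sharp ε-optimality conditions for robust multi-objective fractional programming with geodesically convex data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We extend the ε-optimality theorem of Manesh, Saraj, Alizadeh and Momeni from convex data on $\mathbb R^n$ to geodesically convex data on Hadamard manifolds. Numerators are convex-concave, denominators are concave-convex, the uncertainty sets are compact and convex, and a Farkas-type constraint qualification is assumed. A robust weakly ε-efficient solution with non-negative Dinkelbach parameters then satisfies the ε-KKT conditions on every ball centered at it, for a single scenario, with an additional error of order $\varepsilon^{2/3}$. The bound is explicit, does not involve the dimension, and vanishes with the curvature. On symmetric spaces, for data with Lipschitz gradients and no geometric constraint, the order improves to $\varepsilon^{4/5}$. The exponent $2/3$ is optimal on every non-flat Hadamard manifold, and $4/5$ is optimal on every non-flat symmetric one.

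**Keywords:** multi-objective fractional programming; robust optimization; geodesic convexity; ε-subdifferential; ε-optimality theorem; robust ε-saddle point

**Mathematics Subject Classification:** 90C17, 90C29, 90C32, 90C46, 53C35

## 1. Introduction

In a multi-objective fractional program, several ratios are minimized together. When the data are uncertain, robust optimization evaluates each ratio and each constraint at its worst case. Since computed solutions are usually approximate, one wants multiplier rules that apply at an approximate solution. For convex programs such rules are written with ε-subdifferentials; see Strodiot et al. [23].

For robust convex programs, Beck and Ben-Tal [1] and Jeyakumar and Li [11] proved duality theorems that use one scenario. Lee and Lee [14] treated approximate solutions, and Zeng et al. [26] treated fractional semi-infinite problems. Manesh et al. [16, Theorem 3.6] obtained the multi-objective fractional rule: under a closed convex cone qualification, a robust weakly ε-efficient solution satisfies an ε-KKT inclusion whose errors add up to at most a weighted sum $\varepsilon^*$ of the tolerances. Related work covers infinitely many constraints [17], unbounded uncertainty sets [27] and qualification-free calculus [21], all under ordinary convexity. Results for nonconvex data, such as [19], use local subdifferentials, which by themselves give no global bound on the objectives.

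Many nonconvex functions are convex along the geodesics of a metric of nonpositive curvature. An example is $X\mapsto\log(a^{T}Xa)$ on positive definite matrices [22]. On manifolds, the exact subdifferential sum rule and KKT conditions for exact solutions are known [2, 15, 24]. Approximate solutions are harder, because the functions $\langle\zeta,\log_p(\cdot)\rangle$ that define subgradients are in general not affine [13]; see [5] for a related failure of convex interpolation. The closest work that we know is that of Bergmann, Herzog and Jasa [3]. They show that a parallel-transported subgradient is an approximate subgradient, with a curvature remainder proportional to the distance of transport. Combined with Ekeland's principle [6], a remainder of that kind gives an error of order $\varepsilon^{1/2}$.

This paper finds the optimal order. We keep the hypotheses of [16] on the uncertain parameters and replace convexity in the decision by geodesic convexity. The subgradient inequalities are imposed on a ball of radius $R$ on which the curvature lies in $[-\kappa,0]$. We prove that the ε-KKT conditions hold with the additional error
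$$5R(\kappa L)^{1/3}(\varepsilon^*)^{2/3},$$
where $L$ is the sum of the subgradient bounds of the terms of the Lagrangian. On a symmetric space, for data with Lipschitz gradients and no geometric constraint, the additional error is $O((\varepsilon^*)^{4/5})$. This second estimate uses a quartic strengthening of the gradient inequality, which curvature forces on smooth convex functions.

Both exponents are optimal on every non-flat manifold of the respective class. In Euclidean space the additional error is zero and we recover [16, Theorem 3.6], so the gain lies in the larger class of data. To our knowledge, the two estimates and their sharpness are new even for one objective without uncertainty.

Section 2 collects the convex and geometric tools. Section 3 proves the ε-optimality theorems. Section 4 treats saddle points and sharpness, and Section 5 concludes.

## 2. Preliminaries

Let $M$ be a Hadamard manifold, that is, a complete, simply connected, finite-dimensional smooth Riemannian manifold of nonpositive sectional curvature. We write $d$ for the distance, $\log_p=\exp_p^{-1}$, and $P_{p,q}$ for parallel transport along the geodesic from $p$ to $q$. Convexity on $M$ always means geodesic convexity. The unit simplex of $\mathbb R^l$ is $\Delta^l$.

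We use the following standard facts [4, 8, 25]. A finite convex function on $M$ is continuous and subdifferentiable. The distance to a closed convex set is convex, and the projection onto such a set is 1-Lipschitz. The Busemann function $b(y)=\lim_{t\to\infty}(d(y,\sigma(t))-t)$ of a unit-speed ray $\sigma$ is convex, 1-Lipschitz and of class $C^2$.

Given $\bar x\in M$ and $R\in(0,\infty]$, let $B_R$ be the closed ball of radius $R$ about $\bar x$, with $B_\infty=M$. For $\alpha\ge0$ and $\varphi$ finite at $\bar x$, put
$$\partial^R_\alpha\varphi(\bar x)=\{\zeta\in T_{\bar x}M:\ \varphi(y)\ge\varphi(\bar x)+\langle\zeta,\log_{\bar x}y\rangle-\alpha\ \text{ for all }y\in B_R\}.$$
In normal coordinates at $\bar x$, this is the ordinary α-subdifferential of a possibly nonconvex function on a Euclidean ball. The case $\alpha=0$, $R=\infty$ is the subdifferential $\partial\varphi(\bar x)$. If $\iota_C$ is the indicator function of $C$, we put $N_C^{\alpha,R}(\bar x)=\partial^R_\alpha\iota_C(\bar x)$.

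For finite $R$ and finite convex $\varphi$, define
$$L_R(\varphi)=\sup\{|\zeta|:\zeta\in\partial\varphi(y),\ y\in B_R\}.$$
This is at most the oscillation of $\varphi$ on $B_{R+1}$. Let $K_R(\varphi)$ be the least $K$ such that $\varphi$ is differentiable on $B_{2R}$ and
$$|\nabla\varphi(y)|\le K,\qquad |P_{y,y'}\nabla\varphi(y)-\nabla\varphi(y')|\le K\,d(y,y')\qquad(y,y'\in B_{2R}).$$
We set $K_R(\varphi)=\infty$ if there is no such $K$.

**Lemma 2.1** ([15]; [10, Chapter XI]). *Let $\varphi_1,\dots,\varphi_N:M\to\mathbb R$ be convex, let $\Phi=\sum_k\varphi_k$, and let $C$ be closed and convex.*

*(i) If $p$ minimizes $\Phi$ on $C$, then $0\in\partial\iota_C(p)+\sum_k\partial\varphi_k(p)$.*

*(ii) If $M=\mathbb R^n$, $\bar x\in C$ and $\Phi\ge\Phi(\bar x)-\delta$ on $C$, then $0\in N_C^{\alpha_0,\infty}(\bar x)+\sum_k\partial^\infty_{\alpha_k}\varphi_k(\bar x)$ for some $\alpha_0,\dots,\alpha_N\ge0$ with sum at most $\delta$.*

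The next lemma is a case of Fan's minimax theorem, since a geodesically convex family is convex-like in his sense.

**Lemma 2.2** ([7]). *Let $X\subseteq M$ be nonempty and convex, and let $Y$ be a nonempty compact convex subset of a Euclidean space. Let $\varphi:X\times Y\to\mathbb R$ be convex in $x$, and continuous and concave in $y$. If $\max_y\varphi(x,y)\ge0$ for all $x\in X$, then $\varphi(\cdot,\bar y)\ge0$ on $X$ for some $\bar y\in Y$.*

Taking $Y$ to be a simplex gives the Gordan alternative: if finitely many convex functions are never all negative at a point of $X$, then some convex combination of them is non-negative on $X$.

For $\xi\in T_pM$, let $A_\xi\zeta=-\operatorname{Rm}(\zeta,\xi)\xi$, where the sign convention for the curvature tensor makes $A_\xi$ positive semidefinite. This operator is self-adjoint and $\langle A_\xi\zeta,\zeta\rangle=\langle A_\zeta\xi,\xi\rangle$. If the curvatures at $p$ lie in $[-\kappa,0]$, then $\|A_\xi\|\le\kappa|\xi|^2$. The manifold is *symmetric* if its curvature tensor is parallel. It is then homogeneous, so a curvature bound at one point holds everywhere.

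**Lemma 2.3** ([20]; [18]; [9]).

*(i) The function $\frac12d(\cdot,y)^2$ is smooth, with gradient $-\log_py$ at $p$. If the curvatures along the segment $[p,y]$ lie in $[-\kappa,0]$, its Hessian at $p$ lies between $I$ and $(1+\frac\kappa3d(p,y)^2)I$.*

*(ii) If $\xi,\eta$ lie in a plane of $T_pM$ of curvature $-k$, then, as $\xi,\eta\to0$,*
$$d(\exp_p\xi,\exp_p\eta)^2=|\xi-\eta|^2+\tfrac k3|\xi\wedge\eta|^2+O\big((|\xi|+|\eta|)^5\big).$$

*(iii) If $M$ is symmetric, the differential of $\exp_p$ at $\xi$ is $P_{p,\exp_p\xi}\,S(A_\xi)$, where $S(a)=\sinh\sqrt a/\sqrt a$. If $M$ is also non-flat, each point lies in a complete totally geodesic plane of constant negative curvature.*

We need two consequences. Estimates like the first go back to Karcher [12].

**Lemma 2.4.** *If the curvatures on $B_s$ lie in $[-\kappa,0]$, then for $p,y\in B_s$,*
$$|P_{p,\bar x}(\log_py-\log_p\bar x)-\log_{\bar x}y|\le\kappa s^3.$$

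*Proof.* Let $\sigma:[0,1]\to M$ be the geodesic from $\bar x$ to $p$, and put $X(t)=\log_{\sigma(t)}y$. Since $d(\sigma(t),y)\le(1+t)s$, Lemma 2.3(i) gives $|D_tX+\sigma'|\le\frac\kappa3(1+t)^2s^3$. Integrate in a parallel frame and use $P_{p,\bar x}\log_p\bar x=-\sigma'(0)$. The integral of the bound is $\frac79\kappa s^3$. □

In Lemmas 2.5 and 3.5–3.7, the letter $c$ denotes positive constants that depend only on $\kappa$ and $R$ and may change from line to line.

**Lemma 2.5.** *Let $M$ be symmetric, with curvatures in $[-\kappa,0]$, and let $R<\infty$. Let $\zeta\in T_pM$ and $\ell=\langle\zeta,\log_p(\cdot)\rangle$. For $y=\exp_p\xi$,*
$$\nabla\ell(y)=P_{p,y}S(A_\xi)^{-1}\zeta,\qquad|\nabla\ell(y)|\le|\zeta|,\qquad|\nabla\ell(y)-P_{p,y}\zeta|\le\tfrac\kappa6|\xi|^2|\zeta|.\tag{2.1}$$
*If $\sigma$ is a unit-speed geodesic and $\xi(t)=\log_p\sigma(t)$, then, wherever $|\xi|\le3R$,*
$$|\xi'|\le1,\qquad|\xi''|\le c|\xi|,\qquad|(\ell\circ\sigma)''|\le c\big(|\xi|\,|A_{\xi'}\zeta|+|\xi|^3|\zeta|\big).\tag{2.2}$$

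*Proof.* Lemma 2.3(iii) and the inequalities $1-a/6\le1/S(a)\le1$ give (2.1).

In normal coordinates at $p$, the metric is
$$G(\xi)=S(A_\xi)^2=I+\tfrac13A_\xi+G_1(\xi),$$
where $G_1$ is an entire power series in $A_\xi$ starting with $A_\xi^2$. As $G\ge I$, we have $|\xi'|\le1$. By polarization, the derivative of $\xi\mapsto A_\xi$ has norm at most $2\kappa|\xi|$. Hence the derivative of $G_1$ has norm at most $c|\xi|^3$.

The geodesic equation is $(G\xi')'=\frac12\nabla_\xi\langle G\xi',\xi'\rangle$. For a fixed vector $\nu$, the curvature symmetries give
$$\frac{d}{dt}\Big|_{t=0}A_{\xi+t\nu}\nu=-A_\nu\xi,\qquad\nabla_\xi\langle A_\xi\nu,\nu\rangle=2A_\nu\xi.$$
Thus $|G\xi''-\frac23A_{\xi'}\xi|\le c|\xi|^3$. Since $\|G^{-1}\|\le 1$ and $\|G^{-1}-I\|\le c|\xi|^2$, we also have $|\xi''-\frac23A_{\xi'}\xi|\le c|\xi|^3$. Now (2.2) follows from $(\ell\circ\sigma)''=\langle\zeta,\xi''\rangle$ and the self-adjointness of $A_{\xi'}$. □

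## 3. ε-optimality theorems

Let $C\subseteq M$ be closed and convex, $l\ge1$ and $m\ge0$. Consider
$$\text{(UMFP)}\qquad\min\Big(\frac{f_1(x,u_1)}{g_1(x,v_1)},\dots,\frac{f_l(x,u_l)}{g_l(x,v_l)}\Big)\quad\text{s.t. }h_j(x,w_j)\le0\ \ (j=1,\dots,m),\quad x\in C.$$
The parameters range over nonempty compact convex sets $\mathcal U_i,\mathcal V_i,\mathcal W_j$ in Euclidean spaces, whose products are denoted by $\mathcal U,\mathcal V,\mathcal W$. Put
$$\hat f_i=\max_{u_i\in\mathcal U_i}f_i(\cdot,u_i),\qquad\hat g_i=\min_{v_i\in\mathcal V_i}g_i(\cdot,v_i),\qquad\hat h_j=\max_{w_j\in\mathcal W_j}h_j(\cdot,w_j).$$
The robust feasible set is $F=\{x\in C:\hat h_j(x)\le0\text{ for all }j\}$. We assume throughout that:

- all data are real-valued and jointly continuous;
- $f_i$, $-g_i$ and $h_j$ are convex in $x\in M$;
- $f_i$ and $-g_i$ are concave in their uncertain parameters;
- $F\ne\emptyset$, and $f_i\ge0$ and $g_i>0$ whenever $x\in F$.

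**Definition 3.1.** *Let $\varepsilon\in\mathbb R^l_+$. A point $\bar x\in F$ is a robust weakly ε-efficient solution if no $x\in F$ satisfies $\hat f_i(x)/\hat g_i(x)<\bar r_i$ for all $i$, where*
$$\bar r_i=\hat f_i(\bar x)/\hat g_i(\bar x)-\varepsilon_i .$$

As in [16], we consider non-negative Dinkelbach parameters $\bar r_i$. A *multiplier* is a vector $z=(\mu,\lambda,u,v,w)\in\Delta^l\times\mathbb R^m_+\times\mathcal U\times\mathcal V\times\mathcal W$. Its Lagrangian and weighted tolerance are
$$\Lambda_z=\sum_{i=1}^l\mu_i\big[f_i(\cdot,u_i)-\bar r_ig_i(\cdot,v_i)\big]+\sum_{j=1}^m\lambda_jh_j(\cdot,w_j),\qquad\varepsilon^*=\sum_{i=1}^l\mu_i\varepsilon_i\hat g_i(\bar x).$$
The *terms* of $\Lambda_z$ are the $2l+m$ convex functions $\mu_if_i(\cdot,u_i)$, $-\mu_i\bar r_ig_i(\cdot,v_i)$ and $\lambda_jh_j(\cdot,w_j)$. Every multiplier satisfies
$$\Lambda_z(\bar x)\le\varepsilon^*+\sum_j\lambda_jh_j(\bar x,w_j)\le\varepsilon^*.\tag{3.1}$$

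Our constraint qualification is the robust Farkas property.

**(Q)** For every convex $\varphi:M\to\mathbb R$ that is non-negative on $F$, there are $\lambda\in\mathbb R^m_+$ and $w\in\mathcal W$ such that $\varphi+\sum_j\lambda_jh_j(\cdot,w_j)\ge0$ on $C$.

It holds trivially when $m=0$. The next two lemmas follow the usual Euclidean arguments.

**Lemma 3.2.** *Condition (Q) holds in each of the following cases.*

*(a) Each $h_j$ is concave in $w_j$, and some $x_0\in C$ has $\hat h_j(x_0)<0$ for all $j$.*

*(b) $M=\mathbb R^n$, $C$ is a closed convex cone with polar $C^*$, and the set*
$$D=\bigcup_{\lambda\ge0,\,w\in\mathcal W}\operatorname{epi}\Big(\sum_j\lambda_jh_j(\cdot,w_j)\Big)^*+C^*\times\mathbb R_+$$
*is closed and convex. Here a star on a function denotes the Fenchel conjugate.*

*Proof.* (a) The functions $\varphi,\hat h_1,\dots,\hat h_m$ are never all negative on $C$, so some convex combination of them is non-negative there. Evaluation at $x_0$ shows that the coefficient of $\varphi$ is positive. Divide by it and apply Lemma 2.2 with $Y=\mathcal W$.

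(b) By [14, Lemma 2.1], $\varphi\ge0$ on $F$ is equivalent to $(0,0)\in\operatorname{epi}\varphi^*+\operatorname{cl}\operatorname{co}D$. Hence, for some $\lambda$ and $w$, the functions $\varphi$, $\sum_j\lambda_jh_j(\cdot,w_j)$ and $\iota_C$ have affine minorants whose sum is zero. □

**Lemma 3.3.** *Assume (Q). If $\bar x$ is a robust weakly ε-efficient solution with $\bar r\ge0$, then $\Lambda_{\bar z}\ge0$ on $C$ for some multiplier $\bar z$.*

*Proof.* The convex functions $\hat f_i-\bar r_i\hat g_i$ are never all negative on $F$. The Gordan alternative and (Q) give $\bar\mu,\bar\lambda,\bar w$ with
$$\sum_i\bar\mu_i(\hat f_i-\bar r_i\hat g_i)+\sum_j\bar\lambda_jh_j(\cdot,\bar w_j)\ge0\quad\text{on }C.$$
Lemma 2.2 with $Y=\mathcal U\times\mathcal V$ supplies $\bar u$ and $\bar v$. □

The main task is to split this inequality into approximate subgradient inequalities for the separate terms. We compare the geometry with a flat one on a small ball only, and extend outward by convexity along rays.

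**Lemma 3.4.** *Let $R<\infty$, and let the curvatures on $B_R$ lie in $[-\kappa,0]$. Let $\varphi_1,\dots,\varphi_N:M\to\mathbb R$ be convex, $\Phi=\sum_k\varphi_k$ and $L=\sum_kL_R(\varphi_k)$. Suppose that $\bar x\in C$ and $\Phi\ge\Phi(\bar x)-\delta$ on $C$. Then there are $\alpha_0,\dots,\alpha_N\ge0$ such that*
$$0\in N_C^{\alpha_0,R}(\bar x)+\sum_{k=1}^N\partial^R_{\alpha_k}\varphi_k(\bar x)\tag{3.2}$$
*and $\sum_{k=0}^N\alpha_k\le\delta+5R(\kappa L)^{1/3}\delta^{2/3}$.*

*Proof.* If $\delta=0$, use Lemma 2.1(i). Let $\delta>0$ and $\tau_*=(\kappa L)^{1/3}\delta^{2/3}$. If $\tau_*\ge L$, take all vectors in (3.2) to be zero, with $\alpha_0=0$ and $\alpha_k=RL_R(\varphi_k)$. So assume $\tau_*<L$, and set
$$(s,\tau)=\begin{cases}(R,0)&\text{if }\kappa LR^3\le\delta,\\ \big((\delta/(\kappa L))^{1/3},\ \tau_*\big)&\text{otherwise.}\end{cases}$$
In the second case, $s<R$ and $\tau=\delta/s$.

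Let $p$ minimize $\Phi+\tau d(\bar x,\cdot)$ on the compact convex set $C\cap B_R$. Then $\tau d(\bar x,p)\le\delta$, so $p\in B_s$ in both cases. Put $\varphi_0=\iota_{C\cap B_R}$. Lemma 2.1(i) gives $\zeta_k\in\partial\varphi_k(p)$ and a subgradient $\eta$ of $\tau d(\bar x,\cdot)$ at $p$ such that $\sum_{k=0}^N\zeta_k+\eta=0$. We have $|\eta|\le\tau$ and $\langle\eta,\log_p\bar x\rangle\le0$. Define
$$a_k=\varphi_k(\bar x)-\varphi_k(p)-\langle\zeta_k,\log_p\bar x\rangle\ge0.$$
Then
$$\sum_{k=0}^Na_k=\Phi(\bar x)-\Phi(p)+\langle\eta,\log_p\bar x\rangle\le\delta,\qquad\sum_{k=0}^N|\zeta_k|\le2L+\tau\le3L.\tag{3.3}$$

Put $\bar\zeta_k=P_{p,\bar x}\zeta_k$. The subgradient inequality at $p$ and Lemma 2.4 give
$$\varphi_k(y)-\varphi_k(\bar x)-\langle\bar\zeta_k,\log_{\bar x}y\rangle\ge-a_k-\kappa s^3|\zeta_k|\qquad(y\in B_s).$$
The left side vanishes at $\bar x$ and is convex along each ray from $\bar x$. On $B_R$ it is therefore at least $-(R/s)(a_k+\kappa s^3|\zeta_k|)$.

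Add $P_{p,\bar x}\eta$ to $\bar\zeta_0$. This makes the vectors sum to zero and increases the error of that term by at most $\tau R$. We obtain (3.2) with
$$\sum_k\alpha_k\le\frac Rs(\delta+3\kappa Ls^3)+\tau R.$$
In the first case the right side is $\delta+3\kappa LR^3\le\delta+3R\tau_*$. In the second it equals $5R\tau_*$. □

We turn to smooth functions. For convex $\varphi$ differentiable at $p$, write
$$E_p(y)=\varphi(y)-\varphi(p)-\langle\nabla\varphi(p),\log_py\rangle\ge0.$$
Part (i) of the next lemma is the familiar co-coercivity argument. Part (ii) shows that $\varphi$ can be nearly affine in a direction $\xi$ only if $A_\xi$ nearly annihilates its gradient.

**Lemma 3.5.** *Let $M$ be symmetric, with curvatures in $[-\kappa,0]$. Let $R<\infty$, and let $\varphi:M\to\mathbb R$ be convex with $K_R(\varphi)\le1$. For $p,y\in B_R$ and $\xi=\log_py$,*

*(i) $|\nabla E_p(y)|^2\le cE_p(y)$;*

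*(ii) $|A_\xi\nabla\varphi(p)|^2\le cE_p(y)$.*

*Proof.* (i) By (2.1), $|\nabla E_p(y)|\le2$. By (2.2), the derivative of $E_p$ along unit-speed geodesics in $B_{2R}$ is $c_1$-Lipschitz, where $c_1=c_1(\kappa,R)$. We may take $c_1\ge2/R$. Move from $y$ in the direction $-\nabla E_p(y)$ through the distance $|\nabla E_p(y)|/c_1\le R$. Since $E_p\ge0$, we obtain $0\le E_p(y)-|\nabla E_p(y)|^2/(2c_1)$.

(ii) Let $q$ be the midpoint of $[p,y]$. The function $\psi(t)=E_p(\exp_pt\xi)$ is convex and non-negative, and $\psi(0)=0$. Hence
$$E_p(q)\le E_p(y),\qquad E_q(p)=\tfrac12\psi'(\tfrac12)-\psi(\tfrac12)\le E_p(y).$$
Identify the tangent spaces along $[p,y]$ by parallel transport, which preserves the curvature tensor. Put $\zeta=\nabla\varphi(p)$, $\zeta'=\nabla\varphi(q)$ and $T=S(A_\xi/4)^{-1}$. By (2.1),
$$\nabla E_p(q)=\zeta'-T\zeta,\qquad\nabla E_q(p)=\zeta-T\zeta'.$$
Since $\|T\|\le1$, part (i) yields
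$$|(I-T^2)\zeta|\le|\zeta-T\zeta'|+|\zeta'-T\zeta|\le c\sqrt{E_p(y)}.$$
The eigenvalues of $A_\xi$ lie in $[0,4\kappa R^2]$, and $a\le c(1-S(a/4)^{-2})$ on this interval. Therefore $|A_\xi\zeta|\le c|(I-T^2)\zeta|$. □

The operator in Lemma 3.5(ii) also governs the error in (2.2). The next proof plays the gain against the error, one direction at a time.

**Lemma 3.6.** *Under the hypotheses of Lemma 3.5, let $p\in B_R$ and $s>0$ satisfy $d(\bar x,p)\le s$ and $E_p(\bar x)\le s^5$. Put $\zeta=\nabla\varphi(p)$ and $\ell=\langle\zeta,\log_p(\cdot)\rangle$. Then*
$$\nabla\ell(\bar x)\in\partial^R_{cs^4}\varphi(\bar x).$$

*Proof.* Fix a unit-speed geodesic $\sigma$ with $\sigma(0)=\bar x$. The function
$$\psi(t)=\varphi(\sigma(t))-\varphi(\bar x)-t\langle\nabla\ell(\bar x),\sigma'(0)\rangle$$
is convex and vanishes at $0$. We must show that $\psi\ge-cs^4$ on $[0,R]$. Since $\psi\ge-2R$ there, we may assume $s\le R$.

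Put $\xi(t)=\log_p\sigma(t)$. For $0\le t\le s$ we have $|\xi(t)|\le2s$, so (2.2) gives $|\xi'(t)-\xi'(0)|\le cs^2$. Define
$$J=|A_{\xi'(0)}\zeta|+s^2,\qquad t_0=s^2/\sqrt J\le s.$$
By (2.2) again, $|(\ell\circ\sigma)''|\le csJ$ on $[0,s]$. As $\varphi=\varphi(p)+\ell+E_p$, Taylor's formula gives
$$|\psi(t)-E_p(\sigma(t))+E_p(\bar x)|\le csJt_0^2=cs^5\qquad(0\le t\le t_0).\tag{3.4}$$
Thus $\psi\ge-cs^5$ on $[0,t_0]$, which suffices on that interval because $s\le R$. If $\psi(t_0)\ge0$, then $\psi\ge0$ on $[t_0,R]$ by convexity, and we are done.

Suppose $\psi(t_0)<0$, and put $q=\sigma(t_0)$. Then (3.4) gives $E_p(q)\le cs^5$. By Lemma 3.5(i) and (2.1),
$$|\nabla\varphi(q)-P_{p,q}\zeta|\le cs^{5/2}+cs^2\le cs^2.$$
Also $\sigma'(t_0)=P_{p,q}S(A_{\xi(t_0)})\xi'(t_0)$, so $|\sigma'(t_0)-P_{p,q}\xi'(0)|\le cs^2$. Put $\omega=|A_{\sigma'(t_0)}\nabla\varphi(q)|$. Since $P_{p,q}$ preserves the curvature tensor, these two estimates give $J\le\omega+cs^2$. Consequently,
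$$\psi'(t_0)\ge\psi(t_0)/t_0\ge-cs^3\sqrt J\ge-cs^3(\sqrt\omega+s).$$
For $t_0\le t\le R$, put $X=(t-t_0)\sqrt\omega$. Lemma 3.5(ii), applied at $q$, gives $E_q(\sigma(t))\ge X^4/c$. Hence
$$\psi(t)=\psi(t_0)+(t-t_0)\psi'(t_0)+E_q(\sigma(t))\ge-cs^4-cs^3X+X^4/c.$$
The minimum of the right side over $X\ge0$ is a constant multiple of $-s^4$. □

**Lemma 3.7.** *In Lemma 3.4, suppose that $M$ is symmetric, $C=M$ and $K=\sum_kK_R(\varphi_k)<\infty$. Then (3.2) holds with $\sum_k\alpha_k\le cK^{1/5}\delta^{4/5}$.*

*Proof.* The cases $\delta=0$ and $K=0$ are immediate. Otherwise put $K_k=K_R(\varphi_k)$, $s=(\delta/K)^{1/5}$ and $\tau=\delta/s=Ks^4$. If $s\ge R$, zero vectors give a total error of at most $KR\le c\tau$.

Let $s<R$. The coercive function $\Phi+\tau d(\bar x,\cdot)$ has a minimizer $p$, and $p\in B_s$. Put $\zeta_k=\nabla\varphi_k(p)$ for $k\ge1$, and define $a_k$ as before. Then $|\sum_k\zeta_k|\le\tau$, and $\sum_ka_k\le\delta$ as in (3.3). Set
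$$\bar\zeta_k=P_{p,\bar x}S(A_{\log_p\bar x})^{-1}\zeta_k .$$
A term with $K_k=0$ has $\bar\zeta_k=0$ and needs no error. For the other terms, apply Lemma 3.6 to $\varphi_k/K_k$ with $s_k=\max\{s,(a_k/K_k)^{1/5}\}$. We obtain $\bar\zeta_k\in\partial^R_{\alpha_k}\varphi_k(\bar x)$, where
$$\alpha_k=cK_ks_k^4\le c(K_ks^4+a_k/s).$$
These errors add up to at most $2c\tau$. The same linear contraction was applied to every $\zeta_k$, so $|\sum_k\bar\zeta_k|\le\tau$. Hence $-\sum_k\bar\zeta_k\in N_M^{\tau R,R}(\bar x)$. Finally, $\tau=K^{1/5}\delta^{4/5}$. □

**Definition 3.8.** *A point $\bar x\in F$ and a multiplier $z$ satisfy the robust ε-KKT conditions with radius $R$ and excess $\theta\in[0,\infty)$ if there are $\alpha_i,\beta_i,\gamma_j\ge0$ such that*
$$0\in\sum_{i=1}^l\Big[\partial^R_{\alpha_i}\big(\mu_if_i(\cdot,u_i)\big)(\bar x)+\partial^R_{\beta_i}\big(-\mu_i\bar r_ig_i(\cdot,v_i)\big)(\bar x)\Big]+\sum_{j=1}^m\partial^R_{\gamma_j}\big(\lambda_jh_j(\cdot,w_j)\big)(\bar x)+N_C^{\gamma_{m+1},R}(\bar x),\tag{3.5}$$
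$$\sum_{i=1}^l(\alpha_i+\beta_i)+\sum_{j=1}^{m+1}\gamma_j\le\Lambda_z(\bar x)+\theta.\tag{3.6}$$

We can now state the necessary optimality condition.

**Theorem 3.9.** *Assume (Q), and let $\bar x$ be a robust weakly ε-efficient solution of (UMFP) with $\bar r\ge0$. There is a multiplier $\bar z$ with the following properties. Let $0<R<\infty$, and let the curvatures on $B_R$ lie in $[-\kappa,0]$. Let $L$ and $K$ be the sums of $L_R$ and $K_R$, respectively, over the terms of $\Lambda_{\bar z}$.*

*(i) The pair $(\bar x,\bar z)$ satisfies the robust ε-KKT conditions with radius $R$ and excess*
$$\theta=5R(\kappa L)^{1/3}(\varepsilon^*)^{2/3}.$$

*(ii) If $M$ is symmetric, $C=M$ and $K<\infty$, it also satisfies them with radius $R$ and excess*
$$\theta=cK^{1/5}(\varepsilon^*)^{4/5},$$
*where $c$ depends only on $\kappa$ and $R$.*

*(iii) If $M=\mathbb R^n$, it satisfies them with infinite radius and zero excess.*

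*Proof.* Take $\bar z$ from Lemma 3.3 and put $\delta=\Lambda_{\bar z}(\bar x)$. Then $0\le\delta\le\varepsilon^*$ by (3.1), and $\Lambda_{\bar z}\ge\Lambda_{\bar z}(\bar x)-\delta$ on $C$. Apply Lemma 3.4, Lemma 3.7 and Lemma 2.1(ii), respectively, to the terms of $\Lambda_{\bar z}$. □

By Lemma 3.2(b) and (3.1), part (iii) contains [16, Theorem 3.6]. Part (ii) asks for smoothness only at a fixed scenario, so the worst-case functions may be nonsmooth.

For example, the positive definite matrices with the affine-invariant metric form a symmetric Hadamard manifold. On it, $\log(a^TXa)$ with $a\ne0$ and $d(X,X_0)^2$ are smooth and convex, and $\log\det X$ is affine [22]. Combinations of these functions with uncertain non-negative weights have the convexity, concavity and smoothness required of numerators and constraints. In general they are not convex in the ordinary sense.

The converse needs no constraint qualification.

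**Theorem 3.10.** *Let $\bar r\ge0$ and $F\subseteq B_R$, and let $(\bar x,z)$ satisfy the robust ε-KKT conditions with radius $R$ and excess $\theta$. Suppose that $t\ge0$ and $t\hat g_i\ge\theta$ on $F$ for all $i$. Then $\bar x$ is a robust weakly $(\varepsilon_1+t,\dots,\varepsilon_l+t)$-efficient solution.*

*Proof.* Adding the inequalities in (3.5) and using (3.6), we get $\Lambda_z\ge-\theta$ on $F$. If some $x\in F$ had $\hat f_i(x)/\hat g_i(x)<\bar r_i-t$ for all $i$, then
$$\Lambda_z(x)\le\sum_i\mu_i\big(\hat f_i(x)-\bar r_i\hat g_i(x)\big)<-\theta,$$
a contradiction. □

Under Slater's condition, the constants in Theorem 3.9 are uniform.

**Corollary 3.11.** *Suppose that Lemma 3.2(a) applies and $F$ is compact, and fix $R<\infty$. There is $c_0$, independent of $\bar x$ and ε, such that every robust weakly ε-efficient solution with $\bar r\ge0$ satisfies the robust ε-KKT conditions, for some multiplier, with radius $R$ and excess $c_0|\varepsilon|^{2/3}$. The excess can be taken to be $c_0|\varepsilon|^{4/5}$ if $M$ is symmetric, $C=M$, and the data have jointly continuous first and second derivatives in $x$.*

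*Proof.* If $m\ge1$, the inequality $\Lambda_{\bar z}(x_0)\ge0$ gives
$$\sum_j\bar\lambda_j\le\frac{\max_i\hat f_i(x_0)}{\min_j(-\hat h_j(x_0))}.$$
Also $0\le\bar r_i\le\max_F\hat f_i/\hat g_i$ and $\varepsilon^*\le|\varepsilon|\max_i\max_F\hat g_i$. All balls of radius $2R+1$ centered in $F$ lie in one compact set. Hence $\kappa$, $L$ and, in the smooth case, $K$ can be bounded independently of $\bar x$ and ε. □

## 4. Robust ε-saddle points and sharpness theorems

We first observe that the saddle point property of [16] is unaffected by curvature.

**Definition 4.1.** *Let $\delta\ge0$. A pair $(\bar x,\bar z)$ is a robust δ-saddle point if*
$$\Lambda_z(\bar x)-\delta\le\Lambda_{\bar z}(\bar x)\le\Lambda_{\bar z}(x)+\delta$$
*for every $x\in C$ and every multiplier $z$ with $\mu=\bar\mu$.*

**Theorem 4.2.** *The pair $(\bar x,\bar z)$ constructed in Theorem 3.9 is a robust $\varepsilon^*$-saddle point.*

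*Proof.* Both inequalities follow from (3.1) and from $\Lambda_{\bar z}\ge0$ on $C$. □

In the ε-KKT conditions, by contrast, the excess is unavoidable. We detect it with three points.

**Lemma 4.3.** *Consider a problem with one objective $f/g$ and no uncertainty. Let $y_1,y_2\in B_R$ and $y_0\in F$ satisfy $\log_{\bar x}y_0=\frac12(\log_{\bar x}y_1+\log_{\bar x}y_2)$. If the robust ε-KKT conditions hold at $\bar x$ with radius $R$ and excess $\theta$ for some multiplier, then*
$$\theta\ge\bar rg(y_0)-\tfrac12\big(f(y_1)+f(y_2)\big).$$

*Proof.* Average the inequalities for $f$ in (3.5) at $y_1$ and $y_2$, and add the inequalities for all the other terms at $y_0$. The linear parts cancel. Now use (3.6) and $\lambda_jh_j(y_0)\le0$. □

**Theorem 4.4.** *Suppose that some plane in $T_{\bar x}M$ has curvature $-k<0$. There is $\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0)$ and $R\in(0,\infty]$, there is a problem with $l=1$, $m=0$, 1-Lipschitz data and $F\subseteq B_R$ such that:*

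*(i) $\bar x$ is robust weakly ε-efficient, with $\bar r=1$ and $\varepsilon^*=\varepsilon$;*

*(ii) the robust ε-KKT conditions with radius $R$ can hold at $\bar x$ only if*
$$\theta\ge\tfrac16Rk^{1/3}\varepsilon^{2/3}-\varepsilon.$$

*In particular, for $R=\infty$ they fail for every finite excess.*

*Proof.* Let $e_1,e_2$ be an orthonormal basis of the plane. Put $e_0=(e_1+e_2)/\sqrt2$, $\sigma(t)=\exp_{\bar x}te_0$ and $\Gamma=\exp_{\bar x}(\mathbb Re_1)$.

The point of $\Gamma$ nearest to $\sigma(t)$ is $\exp_{\bar x}\tau e_1$ for some $|\tau|\le t$. By Lemma 2.3(ii),
$$d(\sigma(t),\Gamma)^2=\frac{t^2}2+\Big(\tau-\frac t{\sqrt2}\Big)^2+\frac k6t^2\tau^2+O(t^5).$$
If $\tau\ge t/2$, the third term is at least $kt^4/24$. Otherwise the second term is at least $t^2/25$. Hence there is $t_0>0$ such that, with $a=k/50$,
$$d(\sigma(t),\Gamma)\ge t/\sqrt2+at^3\qquad(0\le t\le t_0).$$

Put $t_1=(\varepsilon/a)^{1/3}$ and $s=at_1^2=a^{1/3}\varepsilon^{2/3}$. Choose $\varepsilon_0$ so that $t_1\le t_0$ and $s\le1/4$. Let $b$ be the Busemann function of $\sigma$, and define
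$$C=\sigma([0,\infty))\cap B_R,\qquad f=1+\varepsilon+d(\cdot,\Gamma),\qquad g=1-(1/\sqrt2+s)b.$$
The data are 1-Lipschitz, $f$ is convex and positive, and $g$ is concave with $g\ge1$ on $C$. Moreover $\bar r=1$ and $\varepsilon^*=\varepsilon$.

The convex function $d(\sigma(t),\Gamma)-(1/\sqrt2+s)t$ is at least $at^3-st\ge-st_1=-\varepsilon$ on $[0,t_1]$. It vanishes at $0$ and is non-negative at $t_1$, so it is non-negative for $t\ge t_1$. Thus $f\ge g$ on $C$, which proves (i).

For finite $\rho\le R$, apply Lemma 4.3 with $y_1=\exp_{\bar x}\rho e_1$, $y_2=\exp_{\bar x}\rho e_2$ and $y_0=\sigma(\rho/\sqrt2)$. We have
$$\tfrac12(f(y_1)+f(y_2))\le1+\varepsilon+\rho/2,\qquad g(y_0)=1+\rho/2+s\rho/\sqrt2.$$
So $\theta\ge s\rho/\sqrt2-\varepsilon$. Since $50^{1/3}\sqrt2<6$, this proves (ii). □

Thus Euclidean spaces are the only Hadamard manifolds on which the conclusion of Theorem 3.9(i) always holds with zero excess, or even with excess $O(\varepsilon)$ for 1-Lipschitz data. In constant curvature $-\kappa$, the upper and lower bounds for these problems agree up to an absolute factor as $\varepsilon\to0$.

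**Theorem 4.5.** *Let $M$ be symmetric and non-flat, $\bar x\in M$ and $0<R<\infty$. There are $c_0,K_0,\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0)$, there is a problem with $l=m=1$, $C=M$ and $F\subseteq B_R$, satisfying Lemma 3.2(a), such that:*

*(i) $K_R(f)$, $K_R(-g)$ and $K_R(h)$ are at most $K_0$;*

*(ii) $\bar x$ is robust weakly ε-efficient, with $\bar r=1$ and $\varepsilon^*=\varepsilon$;*

*(iii) the robust ε-KKT conditions with radius $R$ can hold at $\bar x$ only if $\theta\ge c_0\varepsilon^{4/5}$.*

*Proof.* Take a totally geodesic hyperbolic plane $\Sigma$ through $\bar x$. Rescaling the metric changes only the constants, so assume that $\Sigma$ has curvature $-1$. Choose $e_1,e_2,e_0\in T_{\bar x}\Sigma$, $\sigma$ and $b$ as in the previous proof. Put $\rho=\min\{R,1\}$, let $\delta\in(0,1)$ be small, and put $\tau=4\delta^2/\rho$.

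*The functions.* Choose complete geodesics $\Gamma_1,\Gamma_2\subset\Sigma$ whose distance functions $d_1,d_2$ on $M$ satisfy
$$d_1(\bar x)=\delta,\quad\nabla d_1(\bar x)=e_2,\qquad d_2(\bar x)=\frac\delta{\sqrt2},\quad\nabla d_2(\bar x)=\frac{e_1-e_2}{\sqrt2}.$$
Let $\chi(t)=t^2/2$ for $0\le t\le\delta$ and $\chi(t)=\delta t-\delta^2/2$ for $t\ge\delta$. Define
$$\varphi_1=\chi(d_1)-\frac{\delta^2}2,\qquad\varphi_2=\frac{d_2^2}2-\frac{\delta^2}4+\Big(\frac\delta{\sqrt2}+\tau\Big)b.$$
Both functions are convex and vanish at $\bar x$, and
$$\nabla\varphi_1(\bar x)+\nabla\varphi_2(\bar x)=-\tau e_0.\tag{4.1}$$
The functions $d_1^2$ and $d_2^2$ are smooth, with derivatives bounded on $B_{2R}$ uniformly in $\delta$. The gradient of $\varphi_1$ is the projection of $\nabla(d_1^2/2)$ onto the ball of radius $\delta$ in the tangent space. This projection is 1-Lipschitz and commutes with parallel transport. Hence $K_R(\varphi_1)$ and $K_R(\varphi_2)$ are bounded uniformly in $\delta$.

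*The remainders.* For $\xi\in T_{\bar x}\Sigma$, put
$$Q_k(\xi)=\varphi_k(\exp_{\bar x}\xi)-\langle\nabla\varphi_k(\bar x),\xi\rangle\ge0.$$
Let $\nu=\cos\vartheta\,e_1+\sin\vartheta\,e_2$ with $0\le\vartheta\le\pi/2$, and let $D(t)=d_1(\exp_{\bar x}t\nu)$. Hyperbolic trigonometry and two differentiations give, for $t\ge0$,
$$\sinh D=\sinh\delta\cosh t+\cosh\delta\sin\vartheta\sinh t,\qquad D''=\frac{\sinh D\,\cosh^2\delta\,\cos^2\vartheta}{\cosh^3D}.\tag{4.2}$$
In particular $D\ge\delta$, so $Q_1(t\nu)=\delta(D(t)-\delta-t\sin\vartheta)$.

For $\vartheta=\pi/2$ we have $D=\delta+t$. For $\vartheta=0$ and $t\le1$ we have $D\le\sinh\delta\cosh1\le2\delta$. In the same way, $d_2(\sigma(t))\le\sqrt2\,\delta$ for $0\le t\le1$, while $b$ is affine along $\sigma$. Therefore
$$Q_1(\rho e_2)=0,\qquad Q_1(\rho e_1)\le\delta^2,\qquad Q_2(\rho e_0/\sqrt2)\le\delta^2.\tag{4.3}$$

We claim that, for an absolute constant $a>0$ and every unit vector $\nu\in T_{\bar x}\Sigma$ with $\langle\nu,e_0\rangle\ge0$,
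$$Q_1(t\nu)+Q_2(t\nu)\ge a\delta t^3\qquad(0\le t\le1).\tag{4.4}$$
Let $\phi$ be the angle between $\nu$ and $e_0$. If $\phi\le\pi/8$, then $\vartheta\in[\pi/8,3\pi/8]$. In that case (4.2) gives $D''\ge t\sin\vartheta\cos^2\vartheta/\cosh^32$, and $Q_1$ alone satisfies the bound. If $\pi/8\le\phi\le\pi/2$, use
$$b(\exp_{\bar x}t\nu)=\log(\cosh t-\sinh t\cos\phi).$$
Its second derivative is $\sin^2\phi/(\cosh t-\sinh t\cos\phi)^2\ge\sin^2(\pi/8)/\cosh^21$. Hence $Q_2(t\nu)$ is at least a constant times $\delta t^2$. This proves (4.4).

*The lower bound on $\varphi_1+\varphi_2$.* Put $t_1=\sqrt{\tau/(a\delta)}$, which is at most $1$ for small $\delta$, and set
$$\varepsilon=\tau t_1=8a^{-1/2}\rho^{-3/2}\delta^{5/2}.$$
Every small ε arises in this way. On rays in $\Sigma$ with $\langle\nu,e_0\rangle\le0$, (4.1) gives $\varphi_1+\varphi_2\ge0$. On the other rays, (4.1) and (4.4) give $\varphi_1+\varphi_2\ge a\delta t^3-\tau t\ge-\varepsilon$ for $t\le t_1$. The sum is non-negative at $t_1$, and hence beyond $t_1$ by convexity.

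So $\varphi_1+\varphi_2\ge-\varepsilon$ on $\Sigma$. Projection onto $\Sigma$ does not increase $d_1$, $d_2$ or $b$, so this inequality holds on all of $M$.

*The problem.* Take
$$f=1+\varepsilon+\varphi_1,\qquad g=1-\varphi_2,\qquad h=d(\bar x,\cdot)^2-\rho^2.$$
Then $F=B_\rho$, the point $\bar x$ is a Slater point, and $f,g>0$ on $F$ for small $\delta$. Since $f\ge g$, statements (i) and (ii) hold.

Apply Lemma 4.3 with $y_1=\exp_{\bar x}\rho e_1$, $y_2=\exp_{\bar x}\rho e_2$ and $y_0=\sigma(\rho/\sqrt2)$. By (4.1) and (4.3),
$$\theta\ge\frac{\tau\rho}{\sqrt2}-\frac32\delta^2-\varepsilon\ge\delta^2-\varepsilon.$$
For small $\delta$ this is at least $\delta^2/2$, which is a fixed multiple of $\varepsilon^{4/5}$. □

## 5. Conclusions

Under the robust Farkas property, the one-scenario ε-optimality theorem for multi-objective fractional programs extends to geodesically convex data on Hadamard manifolds, with the subgradient inequalities imposed on a ball. The saddle point property is kept exactly. The ε-KKT conditions acquire an excess of order $\varepsilon^{2/3}$, and neither this order nor the restriction to a ball can be avoided on any non-flat Hadamard manifold.

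For data with Lipschitz gradients and no geometric constraint, the optimal order on non-flat symmetric spaces is $\varepsilon^{4/5}$. We have not determined the optimal order for such data on non-symmetric manifolds, or the effect of bounds on higher derivatives.
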